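# Decentralized algorithms for network dynamic optimization beyond weak interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discrete decisions on a network over time, with random node rewards, spatial and temporal interactions, and uncertainty about the future. Gan, Kanoria and Zhang showed that algorithms of logarithmic radius are near-optimal when both interactions are weak. On graphs of polynomial growth, we replace this hypothesis by a finite-size criterion that applies at every interaction strength and is necessary as well as sufficient for fast correlation decay. If boundary influence falls below a fixed inverse polynomial at *one* radius, then it decays almost exponentially at *all* radii. A local algorithm of radius $\log(1/\epsilon)\,2^{O(\log^*(1/\epsilon))}$ then reproduces each centralized optimal decision with probability $1-\epsilon$. As a consequence, static correlation decay carries over to the dynamic problem under weak temporal interactions, however strong the spatial ones are. This includes the planar ferromagnet with Gaussian rewards at every coupling. Arbitrarily large switching costs are also allowed when spatial interactions are weak and node rewards have full support.

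## 1. Introduction

A planner who controls a large network would like each node to act on nearby information alone. Gan, Kanoria and Zhang [11] proved that this loses at most $\epsilon$ per node and period, with radius $O(\log(1/\epsilon))$, provided that

$$4g(d\,c_{\rm edge}+2c_{\rm time})\le \frac1{2(d+2)}.$$

Here $d$ is the degree, $g$ bounds the density of node rewards, and $c_{\rm edge},c_{\rm time}$ bound the interactions. Under this condition most nodes can ignore their neighbors altogether. It excludes large switching costs, and it excludes strongly coupled networks whose static correlation decay is well understood.

The obstacle is what [11] calls interaction-at-a-distance. In a static problem, a surface of determined decisions separates its two sides. Under uncertainty, the possibility that the surface will break later couples the two sides today. Indeed, correlation decay can hold in the static problem and in hindsight, yet fail for the planner (Appendix F). We therefore ask:

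*At arbitrary interaction strength, when can optimal decisions under uncertainty be recovered from a small neighborhood?*

**Contribution.** We answer this question for graphs of polynomial growth. Theorem 4 shows that a test on space-time balls of a single radius implies almost exponential correlation decay, uniformly in the network size and the horizon. Any superpolynomial decay passes the test, so the test is also necessary. Section 4 verifies it in regimes where one of the two interactions is arbitrarily strong, and shows that passing it is stable under small changes of the model. To our knowledge, this is the first finite-size criterion for optimization under uncertainty about the future.

For comparison, cutting such a graph into pieces needs a radius polynomial in $1/\epsilon$ and does not recover the optimal decisions. Our theorem does not contain that of [11], which allows graphs of exponential growth and some dependence within a period.

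The proof splits the node rewards into a coarse part, which freezes most decisions, and a fine part, which makes simultaneous near-ties unlikely. We then find a bound on the value-to-go across concentric shells that the Bellman recursion reproduces with no loss.

**Related work.** The criterion is modeled on that of Dobrushin and Shlosman [8] for Gibbs measures. Appendix A discusses this and other related work.

**Notation and terminology.** $B(v,r)$ is the ball of radius $r$ in the graph $G=(V,E)$. As in [11], the spatial-temporal (ST) graph has *sites* $z=(v,t)$, $1\le t\le\mathcal T$, and distance $\mathrm{dist}(v,v')+|t-t'|$. Its balls are denoted $Q(z,r)$. A reward *touches* a set of sites if it involves a decision in that set. We write $\log^*$ for the iterated binary logarithm.

## 2. Model

We use the model of [11]. The graph is finite with degree at most $d$, the action set $\mathcal A\ni0$ has $q\ge2$ elements, and $x_0$ is given. The total reward is

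$$F(x)=\sum_{t=1}^{\mathcal T}\Big[\sum_{v}\Phi^v_t(x^v_t)+\sum_v\Phi^v_{t-1,t}(x^v_{t-1},x^v_t)+\sum_{uv\in E}\Phi_t^{u,v}(x^u_t,x^v_t)\Big].$$

For $z=(v,t)$ we abbreviate $x_z=x^v_t$ and $\Phi_z=\Phi^v_t$. The rewards $\Phi_t$ of period $t$ have known distributions and are revealed just before $x_t$ is chosen.

A *policy* is a process $x$ adapted to some filtration $(\mathcal F_t)$ for which $\Phi_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Randomization is thus allowed. Let $x^*$ be the policy, given by dynamic programming, that maximizes $\mathbb EF(x)$.

## 3. Main Results and Algorithms

**Assumption 1** *For finite constants $g,c_{\rm edge},c_{\rm time}$ and $c_{\rm vol},D\ge1$:*

- *The reward functions are mutually independent, and node rewards are integrable.*
- *For every site $z$ and $a\ne a'$, the difference $\Phi_z(a)-\Phi_z(a')$ has density at most $g$.*
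- *Spatial and temporal interactions are bounded in absolute value by $c_{\rm edge}$ and $c_{\rm time}$.*
- *$|B(v,r)|\le c_{\rm vol}(r+1)^D$ for all $v$ and $r$.*

No constant is assumed small. Changing one decision changes the interaction rewards by at most $\Delta:=2dc_{\rm edge}+4c_{\rm time}$.

### 3.1. Main theorem

**Definition 1** *An algorithm is $L$-local if its decision at $z$ uses only private randomness, the distributions of the rewards touching $Q(z,L)$, the values of those already revealed, and the entries of $x_0$ that they involve.*

**Definition 2** *A policy $x$ is $\delta$-optimal on a set of sites $Q$ if*

$$\mathbb E[F(y)-F(x)\mid\mathcal F_t]\le\delta\quad\text{a.s.}$$

*for every $t$ and every adapted $y$ that agrees with $x$ outside $Q$ and in all periods before $t$.*

The decisions of $x$ outside $Q$ act as an arbitrary adapted boundary condition. The property passes to subsets of $Q$, and $x^*$ is $0$-optimal on every set.

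**Definition 3** *The network is $(r,\eta)$-shielded if every site $z=(v,t)$ has a certificate $\bar x_z\in\mathcal A\cup\{*\}$ with three properties:*

- *$\bar x_z$ is a function of the rewards touching $Q(z,r)$ that are revealed by period $t$.*
- *$\mathbb P(\bar x_z=*)\le\eta$.*
- *Every policy that is $\eta^2$-optimal on $Q(z,r)$ satisfies $x_z=\bar x_z$ a.s. on $\{\bar x_z\ne*\}$.*

This is our notion of correlation decay. With probability $1-\eta$, neither the boundary condition nor a tiny optimization error affects the decision at the center.

**Theorem 4** *Under Assumption 1 there are constants $\eta_*>0$ and $K$, depending only on $q,g,D,c_{\rm vol}$ and an upper bound for $\Delta$, with the following property. Put*

$$\eta(r):=\eta_*(r+1)^{-100(D+1)}.$$

*Say that the network passes the test at radius $r$ if it is $(r,\eta)$-shielded for some $0<\eta\le\eta(r)$. In that case, for every $\epsilon\in(0,\eta)$ there is*

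$$L\le (r+1)\,K^{1+\log^*(1/\epsilon)}\log(1/\epsilon)$$

*such that:*

*(a) The network is $(L,\eta')$-shielded for some $\eta'\le\epsilon$.*

*(b) Algorithm 1 is $L$-local and outputs $x^*_z$ with probability at least $1-2\epsilon$ at every site. Its expected loss is at most $4\Delta\epsilon|V|\mathcal T$, and its running time is $|V|\mathcal T\,e^{O(L^D)}\,\mathrm{poly}(1/\epsilon)$.*

For a family of networks with common constants, let $m(r)$ be the infimum of the $\eta>0$ for which all members are $(r,\eta)$-shielded. The theorem gives a dichotomy:

$$\text{either}\quad m(r)\ge\eta(r)\ \text{ for every } r,\qquad\text{or}\quad m(r)\le \exp(-r^{1-o(1)}).$$

In the second case the work per node and period is quasi-polynomial in $1/\epsilon$. Moreover, by a union bound, radius $(\log|V|\mathcal T)^{1+o(1)}$ reproduces the *entire* centralized optimal trajectory with high probability.

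### 3.2. Local Algorithm

**Algorithm 1** (decision at $z=(v,t)$)

1. Fix all decisions outside $Q(z,L)$ to $0$.
2. Compute value functions on $Q(z,L)$ by backward induction, replacing each expectation by an average over fresh simulated rewards.
3. Run the resulting greedy policy on the observed rewards, from the first period of $Q(z,L)$ through period $t$.
4. Output its action at $z$.

## 4. Applications

Let $p_{\rm stat}(r)$ measure static boundary influence, as follows. Delete the temporal interactions and optimize the period-$t$ reward over $B(v,r)$. Then $p_{\rm stat}(r)$ is the largest probability, over $v$ and $t$, that the optimal action at $v$ is not the same for all outside decisions.

**Corollary 5 (static decay implies dynamic decay)** *Compute $\eta_*$ for $c_{\rm time}\le1$. Suppose $p_{\rm stat}(r)\le\eta(r)/2$ for some $r$. Then the network passes the test for all temporal interactions with*

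$$c_{\rm time}\le \frac{\eta(r)^2}{4c_{\rm vol}(r+1)^D}.$$

For example, take a two-dimensional torus with binary actions, i.i.d. centered Gaussian node rewards, and a bonus of any fixed size for agreeing neighbors. The static problem is the zero-temperature random field Ising model. Ding and Xia [6] proved that, for every positive field variance, the center of a box of side $n$ differs between the plus and minus boundary conditions with probability at most $Ce^{-cn}$. All other boundary conditions lie between these two. Hence Theorem 4 applies *at every spatial coupling*, for all $c_{\rm time}$ below a positive constant independent of the torus and the horizon.

**Corollary 6 (arbitrary temporal interactions)** *Fix any $c_{\rm time}$ and $p_0>0$. Suppose that at every site, with probability at least $p_0$, one node reward exceeds all the others by more than $2d+4c_{\rm time}+1$. Then the network passes the test whenever $c_{\rm edge}\le c_0$. The radius and the constant $c_0>0$ do not depend on $|V|$ or $\mathcal T$.*

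The hypothesis holds, for example, for i.i.d. Gaussian or Gumbel rewards.

When decisions are complements, the test reduces to comparing two policies. Suppose $\mathcal A=\{0,1\}$ and all interactions are supermodular. Let $x^+$ and $x^-$ be optimal on $Q(z,r)$ with all outside decisions equal to $1$ and to $0$, respectively. Put $p_\pm(r)=\max_z\mathbb P(x_z^+\ne x^-_z)$.

**Corollary 7 (complements)** *If $p_\pm(r)\le\eta(r)/2$ for one $r$, the network passes the test. In particular, $p_\pm(L)\le\epsilon$ for the radius $L$ of Theorem 4.*

**Corollary 8 (robustness)** *Suppose a network is $(r,\eta)$-shielded with $\eta\le\eta(r)$. Then there are $r'$ and $\delta>0$, independent of $|V|$ and $\mathcal T$, such that it passes the test at radius $r'$ after arbitrary deterministic functions of sup norm at most $\delta$ are added to its rewards.*

## 5. Concluding Remarks

On graphs of polynomial growth, fast correlation decay under uncertainty can be certified at a single scale, whatever the interaction strength. Our constants are very large, and we have not tried to optimize them. We do not know whether the factor $K^{\log^*(1/\epsilon)}$ can be removed, or what the right criterion is on graphs of exponential growth.

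## Appendix A. Related Literature

**Correlation decay for decentralized algorithms.** Gamarnik, Goldberg and Weber [10] connected correlation decay to decentralized optimization in static networks. The dynamic model is due to [11], whose hypothesis plays the role of Dobrushin's single-site condition [7]. Finite-size criteria go back to [8]. For the static random field Ising model, Aizenman and Peled [1, Appendix A] showed that sufficiently fast power-law decay implies exponential decay. These arguments, like disagreement percolation [4], use the fact that a surface of fixed decisions separates its two sides. A value-to-go function lacks this property.

**Dynamic optimization and multi-agent reinforcement learning.** Other locality and global optimality results rely on convexity or second-order conditions [12, 15], or on weak influence and entropy regularization [5, 16, 17]. Our problem is discrete and unregularized.

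**Techniques.** Lemma 10 is a joint version of the isolation and winner-gap lemmas [3, 13, 14]. Reserving part of the randomness for a later step is the sprinkling idea from percolation. Combining an induction on scales with an estimate on near-ties resembles the multiscale analysis of [9].

## Appendix B. Proof Outline of Theorem 4

Set $b=16q+8$, $\ell=2^{b+1}$ and $K=13\ell$. The main step multiplies the radius by $K\nu$ and raises the failure probability to the power $\nu$.

**Proposition 9** *There is $\eta_0=\eta_0(q,g,\Delta)>0$ with the following property. Suppose the network is $(r,\eta)$-shielded. Let $\nu\ge b$ be an integer, and put $R+1=K\nu(r+1)$ and $N=2c_{\rm vol}(R+1)^{D+1}$. If $N^{24}\eta\le\eta_0$, then the network is $(R,\eta^\nu)$-shielded. The new certificates are valid even for $2\eta^{2\nu}$-optimal policies.*

Fix $z_0=(v_0,t_0)$ and a policy $x$ that is $2\eta^{2\nu}$-optimal on $Q(z_0,R)$. Put $\theta=\eta^{1/4}$ and $k=6\ell\nu$. For $0\le l<k$, *layer* $l$ consists of the sites whose distance from $z_0$ lies in $[\,l(2r+2),(l+1)(2r+2))$. Let $\Omega$ be the union of the layers.

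Then $Q(z,r)\subseteq Q(z_0,R)$ for $z\in\Omega$, and $N$ bounds both $k$ and $|Q(z_0,R)|$. Certificates in nonadjacent layers depend on disjoint sets of rewards. Throughout, $\eta_0$ is taken sufficiently small.

### B.1. Freezing most decisions

Let $\varphi_z(a)=\max_{a'}\Phi_z(a')-\Phi_z(a)$. The *bin* of $\Phi_z$ is the vector

$$\big(\lfloor \eta^{-3}\min(\varphi_z(a),\Delta+2)\rfloor\big)_{a\in\mathcal A}.$$

There are at most $\eta^{-4q}$ bins. Using fresh independent seeds, draw $\Phi_z'$ from the law of $\Phi_z$ conditioned on its bin. Leave the interactions unchanged, so that $\Phi'$ has the law of $\Phi$.

Add the seeds of periods up to $t$ to $\mathcal F_t$. This preserves the approximate optimality of $x$, as one sees by conditioning on all seeds. Let $\mathcal G_t=\sigma(\Phi'_1,\dots,\Phi'_t)$, and write $\mathbb P_t,\mathbb E_t$ for conditioning on $\mathcal F_{t-1}\vee\mathcal G_t$.

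Under $\mathbb P_t$, the node rewards of period $t$ are independent. Their differences have density at most $g_z:=g/p_z$, where $p_z$ is the probability of the observed bin. With $\bar g:=g\eta^{-4q-1}$, summing over bins gives $\mathbb E[g_z/\bar g]\le\eta$.

Call $z\in\Omega$ *free* if $\bar x_z(\Phi')=*$. Decisions on $\Omega$ are *feasible* if they equal $\bar x_z(\Phi')$ at every site that is not free.

**Claim 1.** *The policy $x$ is a.s. feasible.*

The remaining randomness enters through the next lemma.

**Lemma 10** *Let $H(y)=H_0(y)+\sum_z\Phi_z(y_z)$ on a finite product of subsets of $\mathcal A$. Suppose $H_0$ is deterministic and the $\Phi_z$ are independent, with differences of density at most $g_z$. Let $y^\circ$ be the a.s. unique maximizer. Say that there is a $u$-tie at $w$ within $S$ if some $y$ equals $y^\circ$ off $S$, differs from it at $w$, and has $H(y)\ge H(y^\circ)-u$. If $w_s\in S_s$ and $w_1,\dots,w_{s-1}\notin S_s$ for each $s\le n$, then*

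$$\mathbb P(\text{for every } s \text{ there is a } u_s\text{-tie at } w_s\text{ within }S_s)\le\prod_{s=1}^n q^2g_{w_s}u_s .$$

### B.2. Bounding interaction-at-a-distance

Introduce a variable $\sigma\in\{0,1\}$. Decisions outside $\Omega$ are $0$ if $\sigma=0$, and are those of $x$ if $\sigma=1$. Let $f_t(y^-,y,\sigma)$ be the sum of the period-$t$ rewards touching $\Omega$, where $y^-$ and $y$ are the decisions on $\Omega$ in periods $t-1$ and $t$. Define $V_{\mathcal T}=0$ and

$$H_t(y^-,y,\sigma)=f_t(y^-,y,\sigma)+V_t(y,\sigma),\qquad V_{t-1}(y^-,\sigma)=\mathbb E\Big[\max_{y\text{ feasible}}H_t(y^-,y,\sigma)\,\Big|\,\mathcal F_{t-1}\Big].$$

By backward induction, $V_t(\cdot,0)$ is $\mathcal G_t$-measurable and involves only rewards touching $Q(z_0,R)$. Lemma 10 therefore applies to $H_t(y^-,\cdot,0)$ under $\mathbb P_t$.

Regard $\sigma$ as the only variable of an extra layer $k$. For $i<j$ and a function $H$, define

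$$\mathrm{cut}_{ij}(H)=\max\,|H(u,m,v)+H(u',m,v')-H(u,m,v')-H(u',m,v)|.$$

Here $u,u'$ range over the variables in layers $\le i$, $v,v'$ over those in layers $\ge j$, and $m$ over those in between. Since $f_t$ couples only equal or adjacent layers,

$$\mathrm{cut}_{ij}(H_t)\le\mathrm{cut}_{ij}(V_t)\qquad\text{if } j-i\ge2. \tag{1}$$

Define

$$\omega_{l,t}=\frac1\theta\sum_{z\text{ in layer }l,\text{ period }t}\Big(\mathbf 1\{z\text{ free}\}+\frac{g_z}{\bar g}\Big),\qquad \Pi_t(i,j)=\mathbb E\Big[\prod_{i<l<j}\Big(1+\sum_{s>t}\omega_{l,s}\Big)\,\Big|\,\mathcal G_t\Big]\ge1 .$$

Let $h(n)=\log_2n$ for $n\le\ell$, and $h(n)=b+n/\ell$ for $n\ge\ell$. Put $\Lambda=1+\Delta N$ and $\gamma=2q^2\bar g$. The choice of $b$ gives

$$\gamma\Lambda\le\eta^{-4q-2}=\theta^{-b}. \tag{2}$$

**Lemma 11** *For all $t$ and $0\le i<j\le k$, almost surely*

$$\mathrm{cut}_{ij}(V_t)\le\kappa_t(i,j):=\Lambda\,\theta^{h(j-i)}\,\Pi_t(i,j).$$

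### B.3. From values to decisions

Let $x^\circ$ be the reference policy on $\Omega$, in which $x_t^\circ$ maximizes $H_t(x^\circ_{t-1},\cdot,0)$ over feasible decisions.

**Lemma 12** *There is an integer process $k=\rho_0\ge\rho_1\ge\cdots\ge0$ such that $x_t=x^\circ_t$ in all layers below $\rho_t$, and*

$$\mathbb P(\rho_t=0)\le\theta^{k/\ell}\,\Pi_0(-1,k).$$

*Moreover, $\rho_t$ does not depend on the policy $x$. It is a function of the parts of $\Phi,\Phi'$ that touch $Q(z_0,R)$ and are revealed by period $t$.*

**Lemma 13** $\Pi_0(-1,k)\le 3$.

**Proof of Proposition 9.** Output $x^\circ_{z_0}$ if $\rho_{t_0}>0$, and $*$ otherwise. This is a valid certificate, and it equals $*$ with probability at most $3\theta^{6\nu}\le\eta^\nu$.

It remains to remove the seeds. Given $\Phi$, take the least action that is output with positive probability, or $*$ if there is none. This does not increase the probability of $*$. The result is still valid because the seeds are independent of $(\Phi,x)$. ∎

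## Appendix C. Proof details for Appendix B

### C.1. Proof of Claim 1

Let $\bar F$ be $F$ with each node reward replaced by $-\min(\varphi_z,\Delta+2)$. Call an action *poor* at $z$ if $\varphi_z(a)>\Delta+1$. Replacing a poor action by one with $\varphi_z=0$ raises both $F$ and $\bar F$ by more than $1$, pathwise.

Let $\delta\le1$. A policy that is $\delta$-optimal on $Q$ for either objective uses no poor action on $Q$, and deviations that use poor actions may be ignored. On the remaining actions, $F$ and $\bar F$ have the same differences. The two notions of $\delta$-optimality therefore coincide.

Now fix $z\in\Omega$. Replacing $\Phi$ by $\Phi'$ changes $\bar F(y)-\bar F(x)$ by at most $2N\eta^3$ for deviations on $Q(z,r)$. Since $2\eta^{2\nu}+2N\eta^3\le\eta^2$, the policy $x$ is $\eta^2$-optimal on $Q(z,r)$ for the rewards $\Phi'$. It is a policy for $\Phi'$ because $\Phi'_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Definition 3 now gives the claim. ∎

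### C.2. Proof of Lemma 10

Fix actions $a_s\neq a_s'$ for $s\le n$. There are at most $q^{2n}$ choices. Let $y^a$ maximize $H$ subject to $y_{w_s}=a_s$ for all $s$. It does not depend on $\Phi_{w_1},\dots,\Phi_{w_n}$. Put

$$X_s=H(y^a)-\max\{H(y):y=y^a\text{ off }S_s,\ y_{w_s}=a_s'\}.$$

The event in the lemma implies that, for some choice of actions, $X_s\in[0,u_s]$ for all $s$.

The variable $X_s$ does not depend on $\Phi_{w_1},\dots,\Phi_{w_{s-1}}$. It equals $\Phi_{w_s}(a_s)-\Phi_{w_s}(a'_s)$ plus terms that do not depend on $\Phi_{w_s}$. Integrating over $\Phi_{w_1},\Phi_{w_2},\dots$ in this order gives a factor of at most $g_{w_s}u_s$ at step $s$. ∎

### C.3. Two facts about bonds

For a set $J$ of integers strictly between $i$ and $j$, the *bonds* of $J$ are the pairs $e$ of consecutive elements of $J\cup\{i,j\}$. Write $|e|$ for the length of a bond, and call it *long* if $|e|\ge\ell$.

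First, we have the identity

$$\sum_{J}\ \prod_{l\in J}\omega_{l,t}\prod_{e}\Pi_t(e)=\mathbb E\Big[\prod_{i<l<j}\Big(1+\sum_{s\ge t}\omega_{l,s}\Big)\Big|\,\mathcal G_t\Big]=:\widehat\Pi_t(i,j). \tag{3}$$

To see this, expand the product on the right, letting $J$ be the layers that contribute $\omega_{l,t}$. These factors are $\mathcal G_t$-measurable. The interiors of different bonds are separated by a full layer, so they depend on disjoint parts of $\Phi'$ and are conditionally independent given $\mathcal G_t$. Note also that $\mathbb E[\widehat\Pi_t(i,j)\mid\mathcal F_{t-1}]=\Pi_{t-1}(i,j)$.

Second, let $e^*$ be any long bond if one exists, and a longest bond otherwise. Then

$$|J|+h(|e^*|)+\sum_{e\ne e^*\text{ long}}\big(h(|e|)-b\big)\ \ge\ h(j-i). \tag{4}$$

If $e^*$ is long, the left side is $|J|+b+\sum_{e\text{ long}}|e|/\ell$. There are at most $|J|$ short bonds, each with $|e|/\ell<1$, so (4) holds.

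Otherwise put $s=|J|+1$ and $\mu=|e^*|/\ell<1$, so that $j-i\le s\mu\ell$. If $j-i\le\ell$, then (4) follows from $s-1\ge\log_2s$. If $j-i>\ell$, then $s\ge\max(2,1/\mu)$, and it suffices to show $s(1-\mu)\ge\log_2(1/\mu)$. For $\mu\le\frac12$ use $1/\mu-1\ge\log_2(1/\mu)$. For $\mu\ge\frac12$ use $2(1-\mu)\ge\log_2(1/\mu)$.

### C.4. Proof of Lemma 11

We use backward induction, starting from $V_{\mathcal T}=0$. Assume the bound at $t$. Fix $i<j$ and values $u,u',m,v,v'$ for the variables $(y^-,\sigma)$. With $U=\max_{y\text{ feasible}}H_t$, put

$$M=U(u,m,v)+U(u',m,v')-U(u,m,v')-U(u',m,v).$$

Exchanging $v$ and $v'$ changes the sign of $M$. It therefore suffices to prove $\mathbb E[M\mid\mathcal F_{t-1}]\le\kappa_{t-1}(i,j)$.

Let $y$ and $y'$ be maximizers for $(u,m,v)$ and $(u',m,v')$. Let $y^\circ$ be the maximizer for $(u,m,v)$ with $\sigma$ reset to $0$. Let $\mathbf J$ be the set of layers strictly between $i$ and $j$ in which $y,y',y^\circ$ do not all agree.

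*Step 1: $M\le\kappa_t(e)$ for every bond $e$ of $\mathbf J$.* If $|e|=1$, then $M\le4c_{\rm time}N\le\Lambda=\kappa_t(e)$.

If $|e|\geq2$, the configurations $(u,m,v;y)$ and $(u',m,v';y')$ agree in the interior of $e$. Exchanging their parts on the outer side of $e$ gives feasible candidates for $U(u,m,v')$ and $U(u',m,v)$. By (1) and the induction hypothesis, the exchange loses at most $\kappa_t(e)$.

*Step 2: the probability that $\mathbf J=J$.* Fix $J$. Let $e^*$ be its long bond with the smallest $\kappa_t$, or a longest bond if none is long. This choice is $\mathcal G_t$-measurable.

For each long bond $e\ne e^*$, let $l(e)\in J$ be its endpoint nearer to $e^*$. Let $S_e$ consist of the period-$t$ sites in the layers from $l(e)$ to the nearer endpoint of $e^*$, inclusive. The layers $l(e)$ are distinct.

On $\{\mathbf J=J\}$, one of $y,y'$, which we call $\tilde y$, differs from $y^\circ$ at some site $w_e$ of layer $l(e)$. Consider the gain in $H_t$ from changing the decisions on $S_e$ from those of $y^\circ$ to those of $\tilde y$. By optimality, it is nonnegative when all other variables are as in the configuration of $\tilde y$.

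The configurations of $\tilde y$ and $y^\circ$ agree inside $e$ and inside $e^*$, and they share $m$. Switch the variables beyond $e$, and then those beyond $e^*$, to the configuration of $y^\circ$. This changes the gain by at most $\kappa_t(e)+\kappa_t(e^*)\le2\kappa_t(e)$. Hence $y^\circ$ has a $2\kappa_t(e)$-tie at $w_e$ within $S_e$.

On each side of $e^*$, order these bonds from the farthest to the nearest. Then $S_e$ contains none of the earlier sites, and Lemma 10 applies. Summing over the choice of $w_e$ gives a factor of at most

$$2q^2\kappa_t(e)\sum_w g_w\le\gamma\kappa_t(e)\,\theta\omega_{l(e),t}.$$

Every other $l\in J$ must contain a free site in period $t$, so that $\theta\omega_{l,t}\ge1$. Therefore

$$\mathbb P_t(\mathbf J=J)\le\prod_{l\in J}\theta\omega_{l,t}\prod_{e\neq e^*\text{ long}}\gamma\kappa_t(e).$$

*Step 3: summation.* Apply Step 1 to $e^*$. Using (2), (4), the bound $\Pi_t\ge1$, and then (3), we get

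$$\mathbb E_tM\le\sum_J\kappa_t(e^*)\,\mathbb P_t(\mathbf J=J)\le\Lambda\theta^{h(j-i)}\sum_J\prod_{l\in J}\omega_{l,t}\prod_e\Pi_t(e)=\Lambda\theta^{h(j-i)}\,\widehat\Pi_t(i,j).$$

Conditioning on $\mathcal F_{t-1}$ completes the induction. ∎

### C.5. Proof of Lemma 12

For $J\subseteq\{0,\dots,\rho_{t-1}-1\}$, consider the $|J|$ bonds between consecutive elements of $J\cup\{\rho_{t-1}\}$. Call $J$ *admissible* if:

- every layer in $J$ has a free site in period $t$; and
- for every long bond $e=(l,l')$, the function $H_t(x^\circ_{t-1},\cdot,0)$ has a $2\kappa_t(e)$-tie at some site of layer $l$, within layers $0,\dots,l$.

The empty set is admissible. Put $l_J=\min(J\cup\{\rho_{t-1}\})$, and let $\rho_t$ be the least $l_J$ over admissible $J$. This process has the stated measurability.

*Agreement.* Suppose $x_{t-1}=x^\circ_{t-1}$ below $\rho_{t-1}$. Let $J$ be the set of layers below $\rho_{t-1}$ in which $x_t\ne x^\circ_t$. It suffices to show that $J$ is admissible. The first condition holds by Claim 1.

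Since $x$ is feasible, its expected remaining reward from terms touching $\Omega$, given $\mathcal F_t$, is at most $H_t(x_{t-1},x_t,1)$. The greedy deviation on $\Omega$ attains $\max_yH_t(x_{t-1},y,1)$. Thus $x_t$ maximizes $H_t(x_{t-1},\cdot,1)$ up to

$$2\eta^{2\nu}=2\theta^{8\nu}\le\theta^{b+6\nu}=\theta^{h(k)}\le\kappa_t(e).$$

For a long bond $e=(l,l')$, exchange layers $0,\dots,l$ between the configurations $(x_{t-1},x_t,1)$ and $(x^\circ_{t-1},x^\circ_t,0)$. Only period-$t$ decisions change. By (1) and Lemma 11, the sum of the two values of $H_t$ falls by at most $\kappa_t(e)$. The first value rises by at most $\kappa_t(e)$, so the second falls by at most $2\kappa_t(e)$. This is the required tie.

*Probability.* Apply Lemma 10 with the long bonds ordered from the outermost inward. As in Step 2 above,

$$\mathbb P_t(J\text{ admissible})\le\prod_{l\in J}\theta\omega_{l,t}\prod_{e\text{ long}}\gamma\kappa_t(e)\le\prod_{l\in J}\omega_{l,t}\prod_e\theta^{|e|/\ell}\,\Pi_t(e).$$

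The second inequality uses (2) for long bonds and $\theta\le\theta^{|e|/\ell}$ for short ones.

Let $\Psi_t=\theta^{\rho_t/\ell}\,\Pi_t(-1,\rho_t)$. Then (3), with $i=-1$, gives

$$\mathbb E_t\Psi_t\le\sum_J\theta^{l_J/\ell}\,\Pi_t(-1,l_J)\,\mathbb P_t(J\text{ admissible})\le\theta^{\rho_{t-1}/\ell}\,\widehat\Pi_t(-1,\rho_{t-1}).$$

So $\Psi$ is a nonnegative supermartingale. It equals $1$ when $\rho_t=0$, and hence $\mathbb P(\rho_t=0)\le\Psi_0$. ∎

### C.6. Proof of Lemma 13

Expand the product defining $\Pi_0(-1,k)$. A set of $n$ layers contributes at most $(2N)^n$ terms. Each term is $\theta^{-n}$ times a product with one factor per layer. Each factor is either $\mathbf 1\{z\text{ free}\}$ or $g_z/\bar g$, and has mean at most $\eta$.

Keep all factors of the second kind. Then greedily keep indicators whose layers are not adjacent to a layer already kept, and bound the other indicators by $1$. The kept factors are independent, and there are at least $n/3$ of them. Hence

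$$\Pi_0(-1,k)\le(1+2N\eta^{1/3}/\theta)^k\le\exp(2N^2\eta^{1/12})\le3.\qquad∎$$

## Appendix D. Bounding the total loss and computation

**Proof of Theorem 4(a).** Put $\alpha=1/(100(D+1))$. The test implies

$$\eta\le\eta_*\qquad\text{and}\qquad r+1\le\eta^{-\alpha}. \tag{5}$$

For $b\le\nu\le\eta^{-\alpha}$ we have $N^{24}\eta\le(2c_{\rm vol}K^{D+1})^{24}\eta^{0.52}$. So Proposition 9 applies once $\eta_*$ is small. The new pair $(R,\eta^\nu)$ again satisfies (5), since $R+1\le K\eta^{-2\alpha}\le\eta^{-\nu\alpha}$.

Start from $(r_1,\eta_1)=(r,\eta)$ and iterate with $\nu_s=\lfloor\eta_s^{-\alpha}\rfloor\ge b$. Then

$$\frac{r_s+1}{\log(1/\eta_s)}=K^{s-1}\frac{r+1}{\log(1/\eta)},\qquad \nu_{s+1}\ge2^{\nu_s}.$$

Let $s$ be the last index with $\eta_s>\epsilon$. Since $\nu_s<1/\epsilon$, we have $s\le\log^*(1/\epsilon)$.

Apply the proposition to $(r_s,\eta_s)$ with $\nu=\max(b,\lceil\log\epsilon/\log\eta_s\rceil)$. This satisfies $\nu\le\nu_s$ and $\nu\le b\log\epsilon/\log\eta_s$. We obtain $\eta'=\eta_s^\nu\in[\epsilon^b,\epsilon]$ and

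$$L+1=K\nu(r_s+1)\le bK^{s}(r+1)\log(1/\epsilon).$$

As $b\le K$, this is the claimed bound. ∎

**Proof of Theorem 4(b).** Let $N$ bound $|Q(z,L)|$. The local problem has at most $n=2L+2$ stages. The exact and estimated value functions, and the maxima averaged to form them, change by at most $2c_{\rm time}$ when one coordinate of the state changes. After subtracting their value at a fixed state, the sampled quantities thus lie in $[-\Delta N,\Delta N]$.

Put $\delta=\epsilon^{2b}/(2n^2)$. By Hoeffding's inequality and a union bound over states, $\mathrm{poly}(N/\epsilon)$ samples per stage make every average accurate to within $\delta$, with probability at least $1-\epsilon$. The value functions are then accurate to within $n\delta$, up to additive constants. So the greedy policy is $2n^2\delta$-optimal on $Q(z,L)$, and $2n^2\delta\le\eta'^2$.

By (a), this policy and $x^*$ both agree with the certificate at $z$, except with probability $\epsilon$. The output therefore differs from $x_z^*$ with probability at most $2\epsilon$.

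A greedy action always has $\varphi_z\le\Delta$. Correcting one wrong decision thus raises $F$ by at most $2\Delta$, which gives the loss bound. Enumerating at most $q^{2|B(v,L)|}$ pairs of states per sample and stage gives the running time. ∎

## Appendix E. Missing Details for Section 4

In the first three proofs, $\eta=\eta(r)$. We decrease $\eta_*$ if necessary.

**Proof of Corollary 5.** Let $x$ be $\eta^2$-optimal on $Q(z,r)$, where $z=(v,t)$. Consider deviations in period $t$ only. They show that $x_t$ maximizes the static reward on $B(v,r)$, given its outside decisions, up to

$$\eta^2+4c_{\rm time}|B(v,r)|\le u:=2\eta^2.$$

Let the certificate be $a$ if all such $u$-maximizers, under all boundary conditions, play $a$ at $v$. Otherwise let it be $*$.

For a boundary condition $\beta$, let $\mu_\beta(a)$ be the best static reward with action $a$ at $v$, omitting the term $\Phi_z$. Suppose all exact maximizers play $a$, but the certificate is $*$. Then for some $a'\neq a$,

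$$\Phi_z(a)-\Phi_z(a')-\max_\beta\big(\mu_\beta(a')-\mu_\beta(a)\big)\in[0,u].$$

The maximum is independent of $\Phi_z$. Hence $\mathbb P(\bar x_z=*)\le p_{\rm stat}(r)+2q^2g\eta^2\le\eta$. ∎

**Proof of Corollary 6.** Assume $c_{\rm edge}\le1$, and call a site *forced* if it has a dominant action as in the hypothesis. Let $I$ consist of the sites $(v,s)$ with $|s-t|\le r$. Let $x^\circ$ be optimal on $I$ for the node and temporal rewards of $v$ alone, with outside decisions $0$.

A policy $x$ that is $\eta^2$-optimal on $Q(z,r)$ is $(\eta^2+2dc_{\rm edge}(2r+1))$-optimal on $I$ for this single-node problem. The two policies agree at forced sites and at time $0$. Except with probability $(1-p_0)^r$, the interval $[t-r,t]$ contains such a time.

If it does, and $x_z\neq x_z^\circ$, then for some $s\in(t-r,t]$ the policies agree at $s-1$ and differ at $s$. On that $\mathcal F_s$-measurable event, exchange them from $s$ until they next agree or $I$ ends. This preserves the sum of their single-node rewards unless $t+r<\mathcal T$ and no time in $(t,t+r]$ is forced. In that case it loses at most $4c_{\rm time}$. So the Bellman maximization of $x^\circ$ at time $s$ has a $u$-tie, where

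$$u=\eta^2+2dc_{\rm edge}(2r+1)+4c_{\rm time}(1-p_0)^r .$$

Certify $x^\circ_z$ when $[t-r,t]$ contains a forced time or time $0$, and no such tie occurs. By Lemma 10, the failure probability is at most $(1-p_0)^r+rq^2gu$. This is at most $\eta(r)$ if we first take $r$ large and then $c_{\rm edge}$ small. ∎

**Proof of Corollary 7.** Let $x$ be $\eta^2$-optimal on $Q=Q(z,r)$. On the event that $s$ is the first period with $x_s\not\le x_s^+$, replace $x$ by $x\wedge x^+$ and $x^+$ by $x\vee x^+$. Both are deviations on $Q$ that begin in period $s$.

By supermodularity, the sum of the two rewards does not decrease. The first deviation gains at most $\eta^2$ in conditional expectation, so the second loses at most $\eta^2$. Thus the Bellman maximization of $x^+$ has an $\eta^2$-tie in period $s$. The same argument applies to $x^-$.

Certify $x^+_z$ when it equals $x_z^-$ and neither policy has had such a tie by the period of $z$. By Lemma 10, the failure probability is at most $p_\pm(r)+8g|Q|\eta^2\le\eta$. The last assertion of the corollary holds because $x^+$ and $x^-$ are $0$-optimal on their ball. ∎

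**Proof of Corollary 8.** Iterate Proposition 9 until the pair $(r',\eta')$ passes the test computed with $c_{\rm edge}+1$ and $c_{\rm time}+1$. This eventually happens because $\eta'$ decays faster than any power of $r'$.

The resulting certificates are valid for $2\eta'^2$-optimal policies. The perturbation changes the gain from any deviation on $Q(z,r')$ by at most $2\delta(d+3)|Q(z,r')|$. Choose $\delta\le1$ so that this is at most $\eta'^2$. ∎

## Appendix F. Uncertainty alone can destroy correlation decay

The bound on $c_{\rm time}$ in Corollary 5 cannot be dropped. Take the rewards from the experiments of [11] and place them on a path. That is, $\mathcal A=\{0,1\}$, $\Phi_z(0)=0$, $\Phi_z(1)=\xi_z$ is uniform on $[-1,1]$, and each spatial or temporal disagreement costs $c$. Let $c>1$.

In the static problem, a run of more than $4c$ consecutive nodes with $\xi>1/2$ plays $1$ under every boundary condition. So $p_{\rm stat}$ decays exponentially. In hindsight, the problem is the two-dimensional random field Ising model, where the boundary influence on the ground state tends to zero by the theorem of Aizenman and Wehr [2].

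Now consider the planner on $n$ consecutive nodes, starting from $x_0=0$. Since $\xi_t$ is centered and independent of $x_{t-1}$, every policy satisfies

$$\mathbb E\sum_{v,t}\xi^v_tx^v_t=\mathbb E\sum_{v,t}\xi_t^v(x^v_t-x^v_{t-1})\le\mathbb E[\text{number of switches}].$$

Its expected reward is therefore at most

$$-(c-1)\,\mathbb E[\text{number of switches}]-c\,\mathbb E[\text{number of spatial disagreements}].$$

If the two outside neighbors are held at $0$, the optimal policy stays at $0$ forever. If they are held at $1$, switching every node to $1$ at once earns $-cn$. Every period in which the middle node plays $0$ then has at least two spatial disagreements. So the optimal policy has at most $n/2$ such periods in expectation, however long the horizon.

Letting $\mathcal T/n\to\infty$ shows that $m(r)=1$ for every $r$ in this family. Neither the static problem nor the hindsight problem detects this long-range dependence, which is why Theorem 4 tests adapted policies. ∎
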